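\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\BCN}{\mathit{BCN}}
\newcommand{\NEW}{\mathit{NEW}}
\newcommand{\heads}{\mathit{heads}}

\title{For a few heads more:\\
making a definite Horn formula single-head\\ on all but $k$ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forgetting variables from a definite Horn formula is easy if none of them is
repeated, that is, the head of two or more clauses. Liberatore showed how to
remove all repetitions in polynomial time, when possible, from the formulae he
calls inequivalent. This article covers every definite Horn formula, including
those where some repetitions are unavoidable. Given a formula $F$, a set of
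variables $X$ and a number $k$, an equivalent formula where at most $k$
variables of $X$ are repeated is found, or shown not to exist, in time
$(|X|+1)^k\|F\|^{O(1)}$. On inequivalent formulae the time drops to
$4^kk!\,\|F\|^{O(1)}$. On the same formulae, a shortest equivalent formula is
found in time $8^kk!\,\|F\|^{O(1)}$ if it has at most $k$ more clauses than
heads. Two lower bounds delimit the general case. Under the Strong Exponential
Time Hypothesis, the exponent $k$ cannot be lowered to $(1-\varepsilon)k$.
Equivalence to a formula with at most $d$ clauses per head is NP-complete for
every $d\geq2$.
\end{abstract}

{\bf Keywords:} Logical forgetting, Horn minimization, convex geometries,
parameterized complexity.

\section{Introduction}

To forget some variables is to describe what a formula says about the
others~\cite{lin-reit,delg}. The operation serves to summarize knowledge, to
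hide a part of it and to adapt it to a smaller vocabulary~\cite{eite-kern}. Its
result may be exponentially large even for definite Horn formulae.

The growth comes from the variables that head several clauses. Such variables
are called \emph{repeated} in this article. A variable is forgotten by
substituting the body of one of its clauses for it, and a repeated variable
offers more than one substitution. Formulae without repeated variables are
called single-head, and forgetting from them is
polynomial~\cite{libe-common}.

Repetition depends on how a formula is written. Liberatore~\cite{libe-one}
therefore asked for a single-head formula equivalent to a given one. His main
theorem finds it in polynomial time, if it exists, provided that the input is
\emph{inequivalent}: whenever two sets of variables imply each other, their
intersection implies both. A later algorithm~\cite{libe-rec} accepts every
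definite Horn formula, but may take exponential time. Both articles leave the
complexity of the general problem open.

Asking for no repetition at all is asking more than forgetting needs. A small
variant of an example by Liberatore shows this.
\[
\{a\to b,\ b\to c,\ c\to b,\ b\to d\}
\quad\equiv\quad
\{a\to c,\ b\to c,\ c\to b,\ b\to d\}
\]
No single-head formula is equivalent to these two: the loop of $b$ and $c$ has
to be entered somewhere, and the variable where it is entered is repeated.
Still, the repetition can be moved from $b$ to $c$. The second formula is
as good as a single-head one for forgetting $b$. When both $b$ and $c$ are
forgotten the repetition cannot be moved out of the way, but a single repeated
variable does little harm.

The relevant question is thus how many repetitions have to remain among the
variables to forget. The following results answer it. All formulae are
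definite Horn.

\begin{itemize}

\item For every formula $F$, set of variables $X$ and number $k$, an equivalent
formula where at most $k$ variables of $X$ are repeated can be found, if any,
in time $(|X|+1)^k\|F\|^{O(1)}$ (Theorem~\ref{main}). When it exists, forgetting
$X$ is polynomial for fixed $k$. Liberatore's theorem is the case where $F$ is
inequivalent, $X$ comprises all variables and $k=0$.

\item On inequivalent formulae, the same problem takes time
$4^kk!\,\|F\|^{O(1)}$ (Theorem~\ref{fpt-repeated}). On these formulae Horn
minimization is also fixed-parameter tractable, the parameter being the number
of clauses of a shortest formula minus the number of heads
(Theorem~\ref{fpt-clauses}). Liberatore's theorem is the case where this
parameter is zero.

\item On general formulae, $k$ has to stay in the exponent under standard
assumptions: the problem is W[2]-hard, and the Strong Exponential Time
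Hypothesis excludes the exponent $(1-\varepsilon)k$ (Theorem~\ref{exponent}).

\item The other natural relaxation, allowing $d$ clauses for every head, is
NP-complete for each $d\geq2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial
algorithm achieves any constant number of clauses per head, even when two are
known to suffice (Theorem~\ref{two-heads}).

\end{itemize}

Section~\ref{levels} cuts the problem into independent pieces, each asking to
hand out some heads to some equivalent bodies. Section~\ref{rings} solves such
a piece by arranging groups of bodies in a ring and recurring into the groups.
Section~\ref{algorithm} assembles the algorithm and applies it to forgetting.
Section~\ref{inequivalent} ties inequivalent formulae to feedback vertex sets.
Section~\ref{limits} proves the lower bounds.

\section{Preliminaries}

A clause is written $B\to x$, where the body $B$ is a possibly empty set of
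variables and the head $x$ is a variable not in $B$. A formula is a finite set
of clauses. The input formula is $F$, its size is $\|F\|$ and its set of
variables is $V$. All formulae compared with $F$ are over $V$. A model is
identified with the set of variables it makes true.

As in~\cite{libe-one}, $\BCN(B,F)$ is the set of variables that $B$ implies
according to $F$. It is the least model of $F$ that contains $B$, and forward
chaining computes it in polynomial time. The notation $F\models B\to A$ stands
for $A\subseteq\BCN(B,F)$. The set $B$ \emph{generates} $\BCN(B,F)$.

The set of the heads of a formula $G$ is $\heads(G)$. A variable $x$ is in it
exactly when $V\setminus\{x\}$ falsifies $G$. Equivalent formulae therefore
have the same heads.

\begin{definition}
A variable is \emph{repeated} in $G$ if it heads at least two clauses of $G$.
The formula $G$ is \emph{single-head on $X$} if no variable of $X$ is repeated
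in it. The \emph{excess} of $G$ is $|G|-|\heads(G)|$.
\end{definition}

\begin{definition}[\cite{libe-one}]
A formula is \emph{inequivalent} if, whenever $A$ and $B$ generate the same
set, $A\cap B$ generates it too.
\end{definition}

A \emph{feedback vertex set} of a directed graph is a set of vertices whose
removal leaves no cycle. Chen et~al.~\cite{chen-etal} proved that one of size
at most $k$ can be found, if any, in time $4^kk!$ times a polynomial in the
size of the graph.

Some related work uses a different vocabulary. Apart from the variables that
are always true, the models of an inequivalent formula form a convex
geometry~\cite{edel-jami}. Minimization is polynomial on acyclic
formulae~\cite{hamm-koga} but NP-hard on convex geometries~\cite{bich}. Meunier,
Nourine and Vilmin~\cite{meun-etal} characterize the optimum formulae of a
convex geometry by minimum hitting sets of certain hypergraphs, and obtain a
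polynomial algorithm when these have disjoint edges. Section~\ref{inequivalent}
bounds the excess instead, and puts no condition on the hypergraphs. The
largest number of clauses with the same head is the conclusion-degree of
Defrain, Ohana and Vilmin~\cite{defr-etal}, who study it on acyclic formulae.

\section{One level at a time}
\label{levels}

Clauses whose bodies imply each other have to be rewritten together, but
independently of all other clauses. This principle goes back to the work on
covers of functional dependencies~\cite{maie}. It is also the basis of
Liberatore's complete algorithm~\cite{libe-rec}, where the first two lemmas
below have counterparts for $X=V$.

\subsection{Levels and their new heads}

The \emph{level} of a clause $B\to x$ is $\BCN(B,F)$. The levels of $F$ are the
levels of its clauses. If $F\models G$, then $G_C$ is the set of clauses of $G$
of level $C$, while $G_{<C}$ is the set of those whose level is a proper subset
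of $C$. Their union is $G_{\leq C}$.

\begin{lemma}
\label{level}
Let $F\models G$, and let $C$ be a level of $F$.
\begin{enumerate}
\item If $G\equiv F$, then $G_{<C}\equiv F_{<C}$ and
$G_{\leq C}\equiv F_{\leq C}$.
\item If $F_{<D}\cup G_D\models F_D$ for every level $D\subsetneq C$ of $F$,
then $G_{<C}\equiv F_{<C}$. If this entailment holds for all levels $D$ of $F$,
then $G\equiv F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Forward chaining from $B$, in $F$ or in $G$, stays inside $\BCN(B,F)$. It only
uses clauses whose level is contained in this set. This proves the first claim,
and also $F_{<C}\models G_{<C}$ in the second. The rest follows from
$G_{\leq D}\models F_D$, which holds for the levels concerned by induction on
$|D|$: the induction hypothesis gives $G_{<D}\models F_{<D}$, and the assumption
does the rest.
\end{proof}

The \emph{new heads} of a level are
\[
\NEW(C)=\heads(F_C)\setminus\heads(F_{<C}).
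\]

\begin{lemma}
\label{new}
If $G\equiv F$ and $C$ is a level of $F$, then $\NEW(C)\subseteq\heads(G_C)$.
If $G$ is also single-head on $X$, then $\heads(G_C)\cap X=\NEW(C)\cap X$.
\end{lemma}

\begin{proof}
Equivalent formulae have the same heads, so Lemma~\ref{level} gives
$\NEW(C)=\heads(G_C)\setminus\heads(G_{<C})$. A variable in both $\heads(G_C)$
and $\heads(G_{<C})$ is repeated in $G$.
\end{proof}

In particular, a variable that is new at two levels is repeated in every
formula equivalent to $F$.

\subsection{Handing out the heads}

A set $X\subseteq V$ and a level $C$ are fixed for the rest of this section.
Let $K_i$, for $i\in I$, be the bodies of $F_C$. Let $H=\NEW(C)\cap X$.

The variables outside $X$ may head any number of clauses, so every body may be
given all of those in $C$. Each variable of $H$ goes to one body only. A map
$\varphi:H\to I$ tells which, and defines the following formula, where
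tautologies are omitted.
\[
G^\varphi=\{K_i\to y\mid i\in I,\ y\in C\setminus X\}
\cup\{K_{\varphi(h)}\to h\mid h\in H\}
\]
These clauses have level $C$ and are entailed by $F$. The map $\varphi$
\emph{completes} $C$ if $F_{<C}\cup G^\varphi\models K_i\to C$ for every
$i\in I$. No other bodies need to be considered.

\begin{lemma}
\label{bodies}
If $F$ is equivalent to a formula that is single-head on $X$, then some map
completes $C$.
\end{lemma}

\begin{proof}
Let $G$ be that formula. By Lemma~\ref{new}, $G_C$ consists of one clause
$B_h\to h$ for each $h\in H$ and of clauses with head in $C\setminus X$.

Forward chaining in $F_{\leq C}$ derives $h$ from $B_h$. It uses a clause of
$F_C$, since $h$ is not a head of $F_{<C}$. The body $K_i$ of the first such
clause satisfies $F_{<C}\models B_h\to K_i$. Setting $\varphi(h)=i$ makes
$F_{<C}\cup G^\varphi$ entail $B_h\to h$.

For $j\in I$, let $D=\BCN(K_j,F_{<C}\cup G^\varphi)$. This set satisfies
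$G_{<C}$ by Lemma~\ref{level}. It satisfies all clauses $B_h\to h$ and contains
$C\setminus X$, so it satisfies $G_C$. Since $G_{\leq C}\models K_j\to C$, it
contains $C$.
\end{proof}

What remains is a combinatorial problem. It only depends on which heads a body
needs in order to derive another.

\begin{definition}
A \emph{need system} consists of a finite nonempty set $I$, a finite set $H$
and a set $N(i,j)\subseteq H$ for every $i,j\in I$, such that
$N(i,i)=\emptyset$ and the \emph{triangle inclusion}
$N(i,l)\subseteq N(i,j)\cup N(j,l)$ always holds.
\end{definition}

For a map $\varphi:H\to I$, the heads owned by $R\subseteq I$ are
$O(R)=\varphi^{-1}(R)$. A \emph{run} from $i$ is a sequence
$i=i_0,i_1,\ldots,i_r$ such that
\[
N(i,i_s)\subseteq O(\{i_0,\ldots,i_{s-1}\})\qquad\text{for }1\leq s\leq r.
\]
The element $i$ \emph{reaches $j$ within $R$} if some run from $i$ lies in $R$
and contains $j$. A nonempty set $R$ is \emph{strong} if its elements all reach
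each other within $R$. Singletons are strong. The map $\varphi$ is a
\emph{solution} if $I$ is strong.

\begin{lemma}
\label{runs}
The following hold for every map $\varphi$.
\begin{enumerate}
\item If $i$ reaches $j$ within $R$, then $N(i,j)\subseteq O(R)$.
\item Reaching within $R$ is transitive.
\item If $i$ reaches every element of $Q$ within $R$, and
$N(i',j)\subseteq O(Q)$ for some $i'\in Q$ and $j\in R$, then $i$ reaches $j$
within $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate. If a run from $i$ contains $i'$, appending a run
from $i'$ to it gives a run from $i$, by the triangle inclusion. This proves the
second claim. For the third, concatenating runs from $i$ gives one that
contains $Q$. The element $j$ can be appended to it because
$N(i,j)\subseteq N(i,i')\cup N(i',j)$.
\end{proof}

A level turns into a need system once the lower levels have been made
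single-head on $X$. The reason is that a variable then has only one way of
being derived. Let $S_i=K_i\cup(C\setminus X)$.

\begin{lemma}
\label{translation}
Let $L\equiv F_{<C}$ be single-head on $X$. No map completes $C$ unless
\begin{equation}
\label{enough}
L\models S_i\cup H\to C\qquad\text{for every }i\in I.
\end{equation}
If (\ref{enough}) holds, then
\begin{equation}
\label{needs}
N(i,j)=\{h\in H\mid L\not\models S_i\cup(H\setminus\{h\})\to K_j\}
\end{equation}
defines a need system, whose solutions are the maps that complete $C$.
\end{lemma}

\begin{proof}
Condition~(\ref{enough}) is necessary because $S_i\cup H$ contains $K_i$ and all
heads of $G^\varphi$. It is assumed from now on.

Fix $i$, and let $D(A)=\BCN(S_i\cup A,L)$ for $A\subseteq H$. This is a subset of
$C$. Every $x\in D(A)\cap D(A')$ is in $D(A\cap A')$, by induction on the
derivation of $x$ from $S_i\cup A$. This is clear if $x\in S_i$. If
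$x\in H\setminus S_i$ then $x\in A\cap A'$, since $x$ is not a head of $L$. In
the remaining case $x$ is in $X$, and both derivations obtain it from its only
clause in $L$. The induction hypothesis applies to the body of that clause.

The body $K_j$ is contained in $D(H)$, and in $D(H\setminus\{h\})$ for every
$h\in H\setminus N(i,j)$. Intersecting gives $K_j\subseteq D(N(i,j))$. By
monotonicity and~(\ref{needs}),
\begin{equation}
\label{exact}
L\models S_i\cup A\to K_j\quad\text{if and only if}\quad N(i,j)\subseteq A.
\end{equation}
Both axioms of need systems follow from~(\ref{exact}), since $S_i$ and $K_j$
together contain $S_j$.

Let $\varphi$ be a solution. Starting from $K_i$, the formula $L\cup G^\varphi$
derives $S_i$. By~(\ref{exact}), it then derives the bodies along any run from
$i$, one after the other. It thus derives all bodies, then $H$, and then $C$
by~(\ref{enough}).

Conversely, let $\varphi$ complete $C$. Let $R$ be the set of elements that $i$
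reaches within $I$. If $K_j\subseteq D(O(R))$, then $j\in R$ by~(\ref{exact})
and Lemma~\ref{runs}. Hence $D(O(R))$ satisfies $G^\varphi$ as well as $L$. It
contains $K_i$, so it equals $C$. It then contains every $K_j$, which proves
$R=I$.
\end{proof}

\section{Rings and petals}
\label{rings}

This section solves need systems in polynomial time. The method works from the
outside in. It splits $I$ into groups that derive each other cyclically, and
leaves the inside of each group for later. A similar picture, where contracting
maximal pieces leaves a circular structure, occurs in the decomposition of
certain digraphs by Aboulker, Aubian and Charbit~\cite{abou-etal}. Their results
are not used here.

\subsection{Rings}

The heads needed inside a set $R\subseteq I$ are
$W(R)=\bigcup_{i,j\in R}N(i,j)$. By Lemma~\ref{runs}, a strong set owns them:
$W(R)\subseteq O(R)$.

\begin{definition}
A \emph{ring} is a partition of $I$ into $p\geq2$ parts $R_1,\ldots,R_p$, with
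a \emph{gate} $t_a\in R_a$ in each, such that the sets
\[
Z_a=W(R_a)\cup N(t_a,t_{a+1})
\]
are pairwise disjoint. Indices are taken modulo $p$.
\end{definition}

A gate can be reached from the outside without the inner heads of its part. If
$j\in R_b$ with $b\neq a$, the triangle inclusion gives
$N(j,t_a)\subseteq Z_b\cup Z_{b+1}\cup\cdots\cup Z_{a-1}$. As a result,
\begin{equation}
\label{gate}
N(j,t_a)\cap W(R_a)=\emptyset\qquad\text{for every }j\notin R_a.
\end{equation}
For $i\in R_a$ and $j\notin R_a$, the sets $N(i,t_a)$ and $N(j,t_a)$ are
therefore disjoint. The triangle inclusion then yields
\begin{equation}
\label{shortcut}
N(i,t_a)\subseteq N(i,j)\qquad\text{and}\qquad N(j,t_a)\subseteq N(j,i).
\end{equation}

Each part is itself a need system, with $N$ restricted to it. The next lemma
shows that the choice of a ring never has to be undone.

\begin{lemma}
\label{split}
Given a ring, the need system has a solution if and only if each part has one.
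Solutions of the parts can be combined in polynomial time.
\end{lemma}

\begin{proof}
Let $\varphi_a$ be a solution of $R_a$, for each $a$. Define $\varphi$ as
$\varphi_a$ on $W(R_a)$, as $t_a$ on the rest of $Z_a$, and arbitrarily outside
all $Z_a$. Runs within $R_a$ only need heads of $W(R_a)$, so $R_a$ is strong.
Since $N(t_a,t_{a+1})\subseteq O(R_a)$, every element of $R_a$ reaches
$t_{a+1}$ by Lemma~\ref{runs}. Transitivity makes $I$ strong.

Conversely, let $\varphi$ be a solution. Let $\rho:I\to R_a$ fix $R_a$ and map
everything else to $t_a$. By~(\ref{shortcut}), $N(i,\rho(j))\subseteq N(i,j)$ for
all $i\in R_a$ and $j\in I$. Therefore $\rho$ maps every run from $i\in R_a$ under
$\varphi$ to a run from $i$ under $\rho\circ\varphi$. The latter map is a
solution of $R_a$.
\end{proof}

\subsection{Petals}

Partitions are exponentially many. The search is narrowed by showing that some
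ring is determined by two of its gates.

For $t\in I$, the \emph{graph at $t$} has vertices $I\setminus\{t\}$, and joins
$i$ and $j$ when $N(i,t)\cap N(j,t)\neq\emptyset$. Its connected components are
the \emph{petals} at $t$. They do not depend on any map $\varphi$.

\begin{lemma}
\label{petal}
Under a solution, every element of a petal $P$ at $t$ reaches $t$ within
$P\cup\{t\}$.
\end{lemma}

\begin{proof}
Take a run from $i\in P$ that contains $t$, and let $j$ be its first element
outside $P$. The claim holds if $j=t$. Otherwise $j$ is in another petal, and
$N(i,t)\cap N(j,t)=\emptyset$. The triangle inclusion gives
$N(i,t)\subseteq N(i,j)$. The run can be stopped there, with $t$ in place
of~$j$.
\end{proof}

\begin{lemma}
\label{exists}
A need system with $|I|\geq2$ that has a solution has a ring such that:
\begin{enumerate}
\item $I\setminus R_1$ is a petal at $t_1$;
\item for $2\leq a\leq p$, the set $I\setminus R_a$ is the union of the petals at
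$t_a$ that meet $R_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a solution. Let $R_1$ be maximal by inclusion among the strong proper
subsets of $I$. Among the partitions of $I$ into strong sets that have $R_1$ as
a part, take one with the fewest parts. One exists because singletons are
strong.

\emph{The ring.} Draw an arc from a part $R$ to a different part $R'$ if
$N(i,j)\subseteq O(R)$ for some $i\in R$ and $j\in R'$. Every part has an
outgoing arc, given by the first element of a run that leaves it. The arcs
therefore contain a cycle. The union of the parts on any cycle is strong by
Lemma~\ref{runs}. A cycle that misses some part would contradict the maximality
of $R_1$ if it passed through $R_1$, and the minimality of the partition
otherwise. Hence every cycle visits all parts.

Number the parts $R_1,\ldots,R_p$ along a cycle. There are no other arcs, since
any other would close a shorter cycle. Let $t_{a+1}\in R_{a+1}$ be the element
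$j$ witnessing the arc from $R_a$. Because $W(R_a)\subseteq O(R_a)$,
\begin{equation}
\label{next}
N(i,t_{a+1})\subseteq O(R_a)\qquad\text{for every }i\in R_a.
\end{equation}
Thus $Z_a\subseteq O(R_a)$, and the partition is a ring.

\emph{A large petal.} Fix $a$, and let $P$ be the petal at $t_a$ that contains
$t_{a-1}$. By~(\ref{gate}), no edge of the graph at $t_a$ joins $R_a$ to its
complement. In particular, $P\cap R_a=\emptyset$.

Let $i\in R_b$, where $b$ is neither $a$ nor $a-1$. No arc goes from $R_b$ to
$R_a$, so some $h\in N(i,t_a)$ is not in $O(R_b)$. By~(\ref{next}), $h$ is not
in $N(i,t_{b+1})$. By the triangle inclusion it is in $N(t_{b+1},t_a)$. This
makes $i$ adjacent to $t_{b+1}$ in the graph at $t_a$. Following the gates up to
$t_{a-1}$ shows that $P$ contains every part other than $R_a$ and $R_{a-1}$.

If $a=2$, then $I\setminus R_2=P\cup R_1$ and $t_1\in P$. This proves the second
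claim for $a=2$.

\emph{The other gates.} Let $a\neq2$. Let $U$ be the set of elements that $t_a$
reaches within $P\cup R_a$. Going around the ring shows that $U$ contains
$t_{a-1}$ and every part other than $R_{a-1}$. Since $a-1\neq1$, it strictly
contains $R_1$.

Every element of $U$ reaches $t_a$ within $P\cup R_a$: those in $P$ by
Lemma~\ref{petal}, those in $R_a$ because $R_a$ is strong. By transitivity, a
run that starts in $U$ and lies in $P\cup R_a$ lies in $U$. Hence $U$ is strong.
The maximality of $R_1$ forces $U=I$, and so $P=I\setminus R_a$. This is the
first claim when $a=1$, and implies the second when $a\geq3$.
\end{proof}

The first part of this ring is determined by $t_1$ and $t_2$: it is the
complement of the petal at $t_1$ that contains $t_2$. The other parts follow
from it. For $t\notin R_1$, let $E(t)$ be what is left of $I$ after removing the
petals at $t$ that meet $R_1$.

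\begin{lemma}
\label{recover}
In the ring of Lemma~\ref{exists}, the parts $R_2,\ldots,R_p$ are the sets that
are maximal by inclusion among the $E(t)$ with $t\notin R_1$.
\end{lemma}

\begin{proof}
Lemma~\ref{exists} states $E(t_a)=R_a$ for $a\geq2$. It suffices to prove
$E(t)\subseteq R_a$ for every $t\in R_a$. An element $j\notin R_a$ is connected to
$R_1$ by a path in the graph at $t_a$ that avoids $R_a$. Every vertex $j'$ of
this path satisfies $N(j',t_a)\subseteq N(j',t)$ by~(\ref{shortcut}). The path is
therefore also in the graph at $t$, and $j\notin E(t)$.
\end{proof}

\subsection{Closing the ring}

The parts are known at this point, but their order is not. It is found by the
PQ-trees of Booth and Lueker~\cite{boot-luek}. Given a family of subsets of a
finite set, their polynomial algorithm decides whether some linear order makes
each subset consecutive. If so, it builds an ordered tree whose leaves are the
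elements of the set. The valid orders are exactly the leaf orders obtained by
permuting the children of its P-nodes and reversing the children of its
Q-nodes.

Constraints of the form ``$u$ precedes $v$'' can be added, as observed by
Klav\'{\i}k et~al.~\cite{klav-etal}. The relative order of two leaves only
depends on the order of the children of their lowest common ancestor. Each node
can thus be treated separately, by a topological sort at a P-node and by trying
both directions at a Q-node.

\begin{lemma}
\label{order}
Given a partition of $I$ into at least two parts, an order and gates that make
it a ring can be found in polynomial time, if any.
\end{lemma}

\begin{proof}
The sets $W(R)$ of the parts have to be disjoint, which is checked first. Call
$t\in R$ \emph{admissible} if $N(j,t)\cap W(R)=\emptyset$ for all $j\notin R$.
The gates of a ring are admissible by~(\ref{gate}). They can be replaced by
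arbitrary admissible elements $t'_a\in R_a$: the triangle inclusion gives
$N(t'_a,t'_{a+1})\subseteq Z_a\cup W(R_{a+1})$, and admissibility removes the
second term. An admissible gate is therefore picked in each part. No ring
exists if some part has none.

For a head $h$ and two gates, let $u\succeq_h v$ mean $h\notin N(u,v)$. This is a
preorder. Consider a cyclic order of the gates.

If $h$ is in no $W(R)$, it belongs to at most one $Z_a$ exactly when some
rotation of the order is non-increasing for $\succeq_h$. If $h\in W(R)$ and $t$
is the gate of $R$, the condition is that the rotation ending in $t$ is
non-increasing. In this second case all gates $u$ satisfy $u\succeq_h t$, by
admissibility. Changing $\succeq_h$ so that $t$ is strictly below all other
gates gives the condition the same form as in the first case.

No ring exists unless all these preorders are total. Let
$Q_1,\ldots,Q_q$ be the equivalence classes of $\succeq_h$, from the highest to
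the lowest. The condition for $h$ is that they occupy consecutive stretches of
the cycle, in this order.

Fix a gate $r$, the same for all heads, and write the cycle as a linear order
where $r$ precedes all other gates. If $r\in Q_s$, the condition for $h$ becomes:
the gates outside $Q_s$ are consecutive, and each class in the list
$Q_{s+1},\ldots,Q_q,Q_1,\ldots,Q_{s-1}$ entirely precedes the next. These are
consecutiveness and precedence constraints. They are solved for all heads
together by a PQ-tree.
\end{proof}

\begin{lemma}
\label{solve}
A solution of a need system can be found in polynomial time, if any.
\end{lemma}

\begin{proof}
If $|I|=1$, the only map is a solution. Otherwise, try every ordered pair of
distinct elements $t_1,t_2$. Let $R_1$ be the complement of the petal at $t_1$
that contains $t_2$. If $R_1$ and the maximal sets $E(t)$ partition $I$, apply
Lemma~\ref{order} to them.

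If no pair gives a ring, no solution exists by Lemmas~\ref{exists}
and~\ref{recover}. Otherwise, take the first ring found and solve its parts
recursively. Lemma~\ref{split} proves this correct. Each call on two or more
elements splits them into at least two disjoint sets, so the calls are fewer
than $2|I|$.
\end{proof}

\section{The algorithm}
\label{algorithm}

\subsection{Moving the repetitions}

The levels are processed from the bottom up, so that the formula $L$ required
by Lemma~\ref{translation} is available when needed.

\begin{algorithm}
\label{rewrite}
Input: a formula $F$ and a set $X\subseteq V$.
\begin{enumerate}
\item If a variable of $X$ is new at two levels, fail.
\item Let $G=\emptyset$.
\item For each level $C$ of $F$, in order of increasing size:
\begin{enumerate}
\item let $L=G_{<C}$, and fail if (\ref{enough}) does not hold;
\item find a solution $\varphi$ of the need system~(\ref{needs}), and fail if none
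exists;
\item add $G^\varphi$ to $G$.
\end{enumerate}
\item Return $G$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{main}
Given a definite Horn formula $F$, a set $X$ of its variables and $k\geq0$, an
equivalent formula where at most $k$ variables of $X$ are repeated can be
computed, or shown not to exist, in time $(|X|+1)^k\|F\|^{O(1)}$.
\end{theorem}

\begin{proof}
Let first $k=0$. Algorithm~\ref{rewrite} is polynomial by Lemma~\ref{solve},
since $F$ has at most $|F|$ levels. Its first step ensures that $G$ is
single-head on $X$ throughout. Every map it chooses completes its level. By
Lemma~\ref{level}, $L\equiv F_{<C}$ holds at each iteration, and the returned
formula is equivalent to $F$. A failure in the first step is correct by
Lemma~\ref{new}. A later failure is correct by Lemmas~\ref{translation}
and~\ref{bodies}.

For arbitrary $k$, run the algorithm on $X\setminus X'$ for every
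$X'\subseteq X$ of size at most $k$. These sets are at most $(|X|+1)^k$.
\end{proof}

The case $X=V$, $k=0$ is single-head equivalence. The freedom of choosing $X$
also gives a guarantee for formulae that are far from single-head.

\begin{corollary}
Every definite Horn formula can be turned in polynomial time into an equivalent
one whose set of repeated variables is minimal by inclusion among all
equivalent formulae.
\end{corollary}

\begin{proof}
The sets $X$ on which Algorithm~\ref{rewrite} succeeds are closed under subsets.
A maximal one is found by trying to add each variable in turn, starting from
the empty set. The repeated variables of the resulting formula are its
complement.
\end{proof}

\subsection{Forgetting}

Repetitions among the variables that are kept do not slow down forgetting. The
proof of the next corollary spells this out for the replacement method
of~\cite{libe-common}.

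\begin{corollary}
If a definite Horn formula $F$ is equivalent to one where at most $k$ variables
of $X$ are repeated, a definite Horn formula that expresses forgetting $X$ from
$F$ can be computed in time $\|F\|^{O(k+1)}$.
\end{corollary}

\begin{proof}
Let $G$ be the formula of Theorem~\ref{main}, and $Y=V\setminus X$. The result
has to be a formula over $Y$ whose models are the sets $A\subseteq Y$ such that
$\BCN(A,G)\cap Y=A$.

Consider the subformulae $G'$ that keep one clause for each head in $X$ and all
clauses with head in $Y$. They are at most $|G|^k$. Forward chaining derives each
variable once, so $\BCN(A,G)$ equals $\BCN(A,G')$ for some $G'$, and contains it
for all. It suffices to forget from each $G'$ and conjoin the results.

Let $\beta(y)=\{y\}$ for $y\in Y$. When $\beta$ is defined on all of $B$, let
$\beta(B)$ be the union of its values there. As long as $G'$ has a clause
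$B\to x$ with $x\in X$, $\beta(x)$ undefined and $\beta(B)$ defined, set
$\beta(x)=\beta(B)$. By induction, the clauses of $G'$ with head in $X$ derive $x$
from $A\subseteq Y$ exactly when $\beta(x)$ is defined and contained in $A$.
Therefore $\BCN(A,G')\cap Y=A$ holds exactly when $A$ satisfies $\beta(B)\to y$
for every $B\to y\in G'$ such that $y\in Y$ and $\beta(B)$ is defined. These
clauses, without the tautologies, are the result for $G'$.
\end{proof}

\section{What inequivalence is good for}
\label{inequivalent}

Theorem~\ref{main} does not require inequivalence. The restriction still has a
use: it takes $k$ out of the exponent of the input size.

In this section $F$ is inequivalent. The sets that generate a model $C$ are
closed under intersection, so there is a least one, $K_C$. It is found by
deleting variables from $C$ as long as the rest generates $C$. In a formula
equivalent to $F$, the body of each clause of level $C$ can be shrunk to $K_C$.
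This preserves equivalence and gives no head an additional clause. All
equivalent formulae are assumed to be in this form.

\subsection{The fewest repeated variables}

Let $M$ be the set of variables that are new at two or more levels. Let $U$ be
the set of variables $x$ that are new at exactly one level, denoted $C(x)$. The
directed graph $\Gamma$ has vertices $U$, and an arc from $v$ to $x$ when
$v\in K_{C(x)}$. In the language of convex geometries, $K_{C(x)}$ is the critical
generator of $x$~\cite{defr-etal}.

\begin{lemma}
\label{acyclic}
An inequivalent formula is equivalent to one that is single-head on $X$ if and
only if $X\cap M=\emptyset$ and $X\cap U$ induces an acyclic subgraph of
$\Gamma$. Such a formula can then be built in polynomial time.
\end{lemma}

\begin{proof}
Let $G\equiv F$ be single-head on $X$. By Lemma~\ref{new}, $X\cap M$ is empty and
the only clause of each $x\in X\cap U$ is $K_{C(x)}\to x$. Suppose that $X\cap U$
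contains a cycle, and let $Q$ be the vertex set of a shortest one. It has at
least two elements, since $x\notin K_{C(x)}$. The body of the clause of each
$x\in Q$ meets $Q$ exactly in the predecessor of $x$. Hence $V\setminus Q$ is a
model, while $(V\setminus Q)\cup\{x\}$ generates $V$ for every $x\in Q$. Two of
the latter sets intersect in $V\setminus Q$, contradicting inequivalence.

Conversely, let the two conditions hold. Let $G$ contain $K_{C(x)}\to x$ for
every $x\in X\cap U$, and $K_C\to y$ for every level $C$ and
$y\in C\setminus(X\cup K_C)$. It is single-head on $X$ and entailed by $F$. What
remains is to prove $G\models K_C\to C$ for every level $C$.

The variables of $C\setminus X$ are derived at once. A variable
$x\in(C\cap X)\setminus K_C$ is a head of $F_{\leq C}$. It is new at any minimal
level $D\subseteq C$ such that $x\in\heads(F_D)$. Since $x\notin M$, it is in $U$,
and $K_{C(x)}\subseteq C$. These variables are derived one by one, in a
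topological order of the subgraph induced by $X\cap U$.
\end{proof}

\begin{theorem}
\label{fpt-repeated}
Given an inequivalent formula $F$, a set $X$ of its variables and $k\geq0$, an
equivalent formula where at most $k$ variables of $X$ are repeated can be
computed, or shown not to exist, in time $4^kk!\,\|F\|^{O(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{acyclic}, the repetitions in $X$ can be confined to
$X'\subseteq X$ exactly when $X'$ contains $X\cap M$ and a feedback vertex set of
the subgraph induced by $X\cap U$. The algorithm of Chen et~al.\ finds one of size
at most $k-|X\cap M|$, if any.
\end{proof}

\subsection{The fewest clauses}

Every formula equivalent to $F$ has at least $|\heads(F)|$ clauses. The
single-head ones are those that meet this bound. Liberatore's theorem can
therefore be read as a minimization algorithm for excess zero. The next theorem
extends it to every excess. Its first step, which reduces minimization to a
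choice of heads at each level, is known~\cite{meun-etal}.

\begin{theorem}
\label{fpt-clauses}
Given an inequivalent formula $F$ and $k\geq0$, the existence of an equivalent
formula with at most $|\heads(F)|+k$ clauses can be decided in time
$8^kk!\,\|F\|^{O(1)}$. If one exists, an equivalent formula with both the fewest
clauses and the fewest literal occurrences is found in the same time.
\end{theorem}

\begin{proof}
Call $Y\subseteq C\setminus K_C$ \emph{sufficient} for the level $C$ if
$F_{<C}\models K_C\cup Y\to C$. By Lemma~\ref{level}, $\heads(G_C)$ is sufficient
whenever $G\equiv F$. By the same lemma, any choice of a sufficient set $Y_C$ for
each level gives an equivalent formula, made of the clauses $K_C\to y$ with
$y\in Y_C$. Choosing each $Y_C$ of minimum size minimizes both clauses and literal
occurrences.

The sets are chosen in order of increasing size of the levels. At level $C$, let
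$L$ comprise the clauses chosen for the levels strictly contained in $C$. Then
$L\equiv F_{<C}$, and $L$ is a subset of an equivalent formula with the fewest
clauses. Adding clauses never decreases the excess. If the excess of $L$ is
larger than $k$, the answer is negative.

Otherwise, let $d_x$ be the number of clauses of $L$ with head $x$. The
subformulae $L'$ that keep one clause for each head are
\[
\prod_{x\in\heads(L)}d_x\ \leq\ \prod_{x\in\heads(L)}2^{d_x-1}\ \leq\ 2^k .
\]
Forward chaining derives each variable once. Hence $Y$ is sufficient if and only
if $L'\models K_C\cup Y\to C$ for some $L'$.

Let $Y_0=C\setminus(K_C\cup\heads(L))$. Consider the graph on
$\heads(L)\setminus K_C$ with an arc from $v$ to $x$ when $v$ is in the body of
the clause of $x$ in $L'$. The entailment $L'\models K_C\cup Y\to C$ holds exactly
when $Y_0\subseteq Y$ and $Y\setminus Y_0$ is a feedback vertex set of this graph.
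Indeed, no variable of $Y_0$ can be derived, and no variable of a cycle that
avoids $Y$ can be the first of that cycle to be derived. Without such cycles, the
remaining variables are derived in topological order.

Each variable of $Y_C\setminus Y_0$ is already a head of $L$, and adds one to the
excess. It is thus enough to look for a minimum feedback vertex set of size at
most $k$ for each $L'$, and to keep the smallest. The answer is negative if none
is found. After the last level, the size of the formula is compared with
$|\heads(F)|+k$. The total time is $2^k\cdot4^kk!\,\|F\|^{O(1)}$.
\end{proof}

Both theorems use the algorithm for feedback vertex sets as a black box. The
recent one of~\cite{dfvs-new} lowers their dependence on $k$ to
$2^{O(k(1+\log^*k))}$.

That problem cannot be bypassed. Given a directed graph, subdivide each arc. This
preserves the minimum size $f$ of a feedback vertex set, and makes the graph
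bipartite, with sides $V_1$ and $V_2$. Let $P(v)$ be the set of predecessors of
$v$, and let $g_1,g_2$ be fresh variables. The following formula generalizes the
cyclic inequivalent formula of~\cite{libe-one}.
\[
\{P(v)\cup\{g_s\}\to v\mid s\in\{1,2\},\ v\in V_s\}
\ \cup\ \{g_1g_2\to v\mid v\in V_1\cup V_2\}
\]
Two sets that generate the same model agree on $g_1$ and $g_2$. If they contain
both, their intersection generates everything. If they contain neither, they are
equal. If they contain only $g_s$, they agree on the side opposite to $V_s$, and
their intersection fires the same clauses as they do. The formula is therefore
inequivalent.

Its set $M$ is empty and its graph $\Gamma$ is the subdivided graph. By
Lemma~\ref{acyclic}, every equivalent formula has at least $f$ repeated
variables, and so excess at least $f$. Keeping $g_1g_2\to v$ only for the vertices
of a minimum feedback vertex set attains both bounds. The problems of
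Theorems~\ref{fpt-repeated} and~\ref{fpt-clauses} thus contain the directed
feedback vertex set problem, with the same parameter.

\section{Where tractability ends}
\label{limits}

Two improvements of Theorem~\ref{main} come to mind: removing $k$ from the
exponent on all formulae, and allowing each variable two clauses. A single
construction rules out both, under standard assumptions.

\subsection{A loop with many entrances}

Let $A_1,\ldots,A_q$, with $q\geq2$, be disjoint nonempty sets of variables,
called \emph{layers}. Let $A$ be their union. Let $T_1,\ldots,T_r$ be subsets of
$A$ that each meet every layer, and let $y_1,\ldots,y_r$ be fresh variables. The
formula $F$ has two groups of clauses, where layer indices are modulo $q$.
\begin{align*}
A_u&\to x&&\text{for }1\leq u\leq q,\ x\in A_{u+1}\\
(A\setminus T_j)\cup\{y_j\}&\to x&&\text{for }1\leq j\leq r,\ x\in T_j
\end{align*}
The first group is a loop through the layers. Each body of the second has to
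enter the loop by completing some layer. A map
$\ell:\{1,\ldots,r\}\to\{1,\ldots,q\}$ records these choices. The \emph{load} it
puts on $x\in A$ is
\[
\lambda_\ell(x)=|\{j\mid x\in T_j\cap A_{\ell(j)}\}|.
\]

\begin{lemma}
\label{load}
For every $\ell$, some formula equivalent to $F$ has exactly $1+\lambda_\ell(x)$
clauses of head $x$, for each $x\in A$. From every $G\equiv F$, a map $\ell$ can be
computed in polynomial time such that $G$ has at least $1+\lambda_\ell(x)$ clauses
of head $x$, for each $x\in A$.
\end{lemma}

\begin{proof}
For the first claim, keep the first group, and of the second only the clauses
with $x\in T_j\cap A_{\ell(j)}$. The $j$-th body still derives a whole layer, and
then all of $A$.

For the second, the levels of $F$ are $A$ and the sets $C_j=A\cup\{y_j\}$. Since
$\NEW(A)=A$, every $x\in A$ heads a clause of $G_A$ by Lemma~\ref{new}. Let
$Y_j=\heads(G_{C_j})$, and suppose that $T_j\setminus Y_j$ meets every layer. The
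set $C_j\setminus(T_j\setminus Y_j)$ then includes no layer. It satisfies
$F_{<C_j}$, which is the first group, and hence $G_{<C_j}$. It satisfies $G_{C_j}$
because it contains $Y_j$. Yet it falsifies $F_{C_j}$, contradicting
Lemma~\ref{level}.

Therefore $T_j\cap A_u\subseteq Y_j$ for some $u$, which is taken as $\ell(j)$. The
clauses counted by $1+\lambda_\ell(x)$ are distinct because their levels differ.
\end{proof}

\subsection{The exponent}

A dominating set of a graph is a set of vertices that meets the closed
neighborhood of every vertex. The existence of one of size at most $k$ is
W[2]-complete~\cite{down-fell}. Under the Strong Exponential Time Hypothesis, it
cannot be decided in time $O(\nu^{k-\delta})$ on graphs with $\nu$ vertices, for
any $k\geq3$ and $\delta>0$~\cite{patr-will}.

\begin{theorem}
\label{exponent}
Deciding whether a definite Horn formula $F$ with $n$ variables is equivalent to
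one with at most $k$ repeated variables is W[2]-hard for the parameter $k$. Under
the Strong Exponential Time Hypothesis, it cannot be done in time
$f(k)\,n^{(1-\varepsilon)k}\|F\|^c$ for any function $f$ and constants
$\varepsilon>0$ and $c$.
\end{theorem}

\begin{proof}
Take a graph with vertices $1,\ldots,\nu$, where $\nu\geq2$. The layer $A_u$
comprises a variable $x_u$ and $k+1$ other variables. The set $T_j$ contains only
$x_u$ from this layer if $u$ is in the closed neighborhood of $j$, and only the
other $k+1$ variables otherwise.

By Lemma~\ref{load}, an equivalent formula with at most $k$ repeated variables
exists exactly when some $\ell$ puts a positive load on at most $k$ variables. This
means that each $\ell(j)$ is in the closed neighborhood of $j$, and that $\ell$
takes at most $k$ values. Such a map exists exactly when the graph has a
dominating set of size at most $k$.

The formula has $(k+3)\nu$ variables and size $O(k^2\nu^3)$. For fixed $k$, the
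stated running time is $O(\nu^{(1-\varepsilon)k+3c})$. Together with the time for
building the formula, this is $O(\nu^{k-1})$ when $k$ is large enough.
\end{proof}

\subsection{Two clauses for each head}

The second part of the next theorem relies on a result by
Zuckerman~\cite{zuck}: for every $\varepsilon>0$, approximating the chromatic
number of a graph with $\nu$ vertices within $\nu^{1-\varepsilon}$ is NP-hard. The
use of cliques to enlarge the gap between loads comes from the work of Chekuri
and Khanna on vector scheduling~\cite{chek-khan}.

\begin{theorem}
\label{two-heads}
Let $d\geq2$ be fixed.
\begin{enumerate}
\item Deciding whether a definite Horn formula is equivalent to one with at most
$d$ clauses per head is NP-complete.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm finds such a
formula, even if the input is promised to be equivalent to one with at most two
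clauses per head.
\end{enumerate}
\end{theorem}

\begin{proof}
The problem is in NP, since the formula sought has at most $d|V|$ clauses and
Horn equivalence is polynomial.

Hardness is by reduction from 3-colorability. Take a graph with at least two
edges and no isolated vertex. For each color $u\in\{1,2,3\}$, the layer $A_u$
comprises the pairs $(e,u)$ where $e$ is an edge. For each vertex $j$, the set
$T_j$ comprises the pairs $(e,u)$ with $j\in e$. A map $\ell$ is a coloring, and
the load of $(e,u)$ is the number of endpoints of $e$ that have color $u$. By
Lemma~\ref{load}, two clauses per head suffice exactly when the graph is
3-colorable.

For $d>2$, give each $x\in A$ a further $d-2$ clauses $w\to x$, each with its own
fresh variable $w$. Since no layer is a singleton, such a clause has level
$\{w,x\}$, and $x$ is new there. This level is contained neither in $A$ nor in any
$C_j$. By Lemma~\ref{new}, both counts in Lemma~\ref{load} increase by $d-2$. This
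proves the first claim.

For the second, take a graph with $\nu$ vertices and chromatic number
$\chi\geq2$. For a number $q$ of colors, let $A_u$ comprise the pairs $(S,u)$
where $S$ is a nonempty clique of at most $d$ vertices. Let $T_j$ comprise the
pairs with $j\in S$. The load of $(S,u)$ is the number of vertices of $S$ that
have color $u$.

If $q=\chi$, two clauses per head suffice. The supposed algorithm then returns a
formula from which Lemma~\ref{load} extracts a map with all loads below $d$. This
map splits the vertices into $\chi$ classes, none containing a clique of $d$
vertices.

In a graph with $s$ vertices and no such clique, an independent set of at least
$s^{1/(d-1)}/2$ vertices can be found in polynomial time. This is trivial for
$d=2$. For larger $d$, recur into the neighborhood of a vertex of degree at least
$s^{(d-2)/(d-1)}$ if there is one, and choose vertices greedily otherwise. Remove
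such sets from a class while more than $\nu^{1-1/d}$ vertices remain. Each has at
least $\nu^{1/d}/2$ vertices. Giving a color to each set and to each remaining
vertex colors the class properly with at most $3\nu^{1-1/d}$ colors.

The value $\chi$ is not known, so every $q$ from $2$ to $\nu$ is tried, stopping
the algorithm at its time bound and discarding the invalid outputs. The best
coloring obtained has at most $3\nu^{1-1/d}\chi$ colors. By Zuckerman's theorem,
$\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Conclusions}

A definite Horn formula need not be single-head equivalent for forgetting to be
easy. It is enough that all repetitions but a fixed number can be moved away from
the variables to forget. Whether they can is decided in polynomial time, and the
rewritten formula is produced when it exists.

The two ways of relaxing the single-head condition behave differently. A fixed
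number of variables may be allowed any number of clauses without losing
polynomiality. Allowing all variables two clauses makes the problem NP-complete.

The results also locate the role of inequivalence. It is not needed for
polynomiality at fixed $k$. It separates a fixed-parameter tractable problem from a
W[2]-hard one, because it reduces the obstacles to the variables that are new twice
and the cycles of a single graph.

Two questions are not settled here. The first is whether the number of clauses
can be minimized in polynomial time on all definite Horn formulae when the
optimal excess is a fixed $k\geq1$. Theorem~\ref{main} covers excess zero, and
Theorem~\ref{fpt-clauses} covers inequivalent formulae. The second is whether
Theorem~\ref{two-heads} holds on inequivalent formulae. Those in its proof are not
inequivalent, since their layers are disjoint and generate the same set.

\end{document}
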